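# Minimax optimality of layered reinsurance with general risk functions and premium principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal reinsurance problems are usually solved by exhibiting a family of treaties with a few parameters. This paper asks how good any such family can be. The premium principle only has to preserve the convex order and to charge at least face value for sure payments. Treaties have non-decreasing ceded and retained parts. A family is fixed in advance and judged by its worst regret, over all bounded losses and risk-averse monetary risk functions, against the best contract with a given limit. We prove that no closed-form family with $n$ parameters has smaller regret than towers of $n$ layers, and we identify the minimax regret exactly. Coherent risk measures suffice for this if sure payments carry a proportional loading. A version with logarithmic factors holds for arbitrary finite lists of treaties and losses of at most nine times the limit. If the premium is a law-invariant convex risk measure with the Lebesgue property, $n$ layers are always optimal exactly when its sub-gradients at continuously distributed risks take at most $n$ non-zero values.

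KEY WORDS. Optimal reinsurance, Risk measure, Premium principle, Layer, Minimax regret.

A.M.S. CLASSIFICATION SUBJECT. 91G05, 91G70, 60E15, 05D10.

JEL CLASSIFICATION. G22, D81.

## 1. INTRODUCTION

Insurers can choose among many risk functions, and there is no agreement about the right one. A recommendation about the form of a reinsurance treaty is therefore most useful when it survives a change of risk function.

Under the expected value premium principle such a recommendation exists. Borch (1960) and Arrow (1963) proved the optimality of stop-loss contracts for the variance and for expected utility, and Ohlin (1969) gave a crossing argument that covers every convex criterion. Balbás *et al.* (2008) asked whether the classical contracts are optimal whatever the risk function, within a wide class of modern risk functions. They found that quota-share contracts are almost never optimal, and they traced the success of stop-loss contracts to the bang-bang form of a dual variable.

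For other premium principles the answer has been sought case by case. Kaluszka (2001, 2005) and Gajek and Zagrodny (2004) obtained treaties with coinsurance, among other forms. Chi and Tan (2013) and Cai and Weng (2016) obtained one or two layers for particular risk measures, and Tan *et al.* (2020) obtained two layers for a particular premium. Acciaio *et al.* (2023) give a general method that often determines the optimal treaty up to finitely many parameters. Ludkovski and Young (2009) showed that ladders of layers are optimal for distortion risk measures, and conjectured the same for all law-invariant convex risk measures. This cannot always hold exactly, since two agents with exponential utilities share risk proportionally.

Each of these results shows that some family of treaties is sufficient for some problem. They do not say when a sufficient family with finitely many parameters exists, or which family should be used when none does. This paper answers both questions for families that must serve every loss and every risk function. The parameters may be tuned to the loss and the risk function, but the formula may not. Under a mild assumption on the premium (Assumption 1) we prove that

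*no formula with $n$ parameters has a smaller worst-case regret than $n$ layers.*

Hence, if any formula solves all these problems, layers solve them too. The trade-off between simplicity and optimality has been studied for auctions and for moral hazard (Babaioff *et al.*, 2016; Dütting *et al.*, 2018). We know of no earlier result in reinsurance that bounds all parametric families from below.

The paper is organized as follows. Section 2 introduces the problem, the regret, and a way of counting parameters that covers all the usual closed forms. Section 3 bounds the regret of $n$ layers by a number that depends only on the premium principle and the limit. Its method is the classical crossing argument.

Section 4 contains the main results. Theorem 7 shows that the same number bounds every $n$-parameter family from below, and Theorem 8 is the resulting minimax identity. Ramsey's theorem provides a loss on which every relevant treaty of the family behaves like a step function with $n$ jumps, and a suitable risk function then exposes the error.

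The losses found in this way are very widely spread. Section 5 therefore uses a different, probabilistic argument to treat losses of at most nine times the limit, at the price of logarithmic factors. Section 6 characterizes the convex risk measures that, used as premiums, make $n$ layers exactly optimal. It also proves that the regret is $O(n^{-2})$ for premiums that are Lipschitz on some $L^p$. Section 7 concludes.

## 2. PRELIMINARIES AND NOTATIONS

Let $(\Omega,\mathcal F,P)$ be atomless and let $U$ be uniform on $(0,1)$. Random variables are bounded unless otherwise stated, and their infima and suprema are essential. We write $q_W$ for the non-increasing function on $(0,1)$ such that $q_W(U)$ has the law of $W$, and
$$H_W(s)=\int_0^s q_W(t)\,dt,\qquad C_s(W)=H_W(s)/s .$$
Thus $H_W$ is concave, and $C_s$ is the Conditional Value at Risk (*CVaR*) with tail probability $s$. Both are additive on comonotone sums.

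The stop-loss order $V\le_{sl}W$ means $H_V\le H_W$ or, equivalently, $E(V-z)_+\le E(W-z)_+$ for all $z$. It implies $\sup V\le\sup W$. The convex order $V\le_{cx}W$ also requires equal means, and it implies $\inf V\ge\inf W$ as well (Shaked and Shanthikumar, 2007).

An insurer with loss $X\ge0$ buys a *contract* $Z$, $0\le Z\le X$, at the price $\pi(Z)$, and wishes to minimize
$$K(Z)=\rho(X-Z)+\pi(Z).\tag{1}$$
A *risk function* is any $\rho:L^\infty\to\mathbb R$ that preserves $\le_{sl}$ and satisfies $\rho(W+c)=\rho(W)+c$ for constants $c$. Every law-invariant convex risk measure, applied to losses, is of this kind (Föllmer and Schied, 2016; Mao and Wang, 2020).

**Assumption 1.** The premium principle $\pi:L^\infty_+\to\mathbb R$ preserves $\le_{cx}$ and satisfies $\pi(0)=0$. There is $k\ge1$ such that $\pi(W+c)\ge\pi(W)+kc$ for every $W\ge 0$ and every constant $c\ge0$. □

This assumption holds throughout. It requires neither convexity nor continuity. It covers the expected value, variance, standard deviation, exponential and Dutch principles, and Wang's principle with a concave distortion. If $\pi$ satisfies it, then so does $(1+\theta)\pi$ for $\theta>0$, with $k>1$.

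For every $W\in L^\infty$ put
$$\bar\pi(W)=\pi(W-\inf W)+\inf W .$$

**Proposition 1.** *a) If $V,W\ge0$ are comonotone, then $\pi(V+W)\ge\pi(V)+kE(W)$. In particular, $\pi(W)\ge kE(W)$.*

*b) $\bar\pi$ preserves $\le_{cx}$, $\bar\pi(W+c)=\bar\pi(W)+c$, and $\bar\pi(W)\ge E(W)$. If $W\ge0$ then $\bar\pi(W)\le\pi(W)$.*

**Proof.** a) Since $H_W(s)\ge sE(W)$, we have $V+E(W)\le_{cx}V+W$.

b) If $V\le_{cx}W$ then $\inf V\ge\inf W$, so $\bar\pi(V)\le\pi(V-\inf W)+\inf W\le\bar\pi(W)$. The other statements are immediate. □

A *treaty* is a function $f$ on $[0,\infty)$ with $f(0)=0$ and $0\le f(v)-f(u)\le v-u$ for $u\le v$. It yields the contract $f(X)$. A *tower of $n$ layers* is a treaty
$$f(x)=\sum_{j=1}^n\min\{(x-a_j)_+,\,l_j\},\qquad a_j,l_j\ge0,\quad a_j+l_j\le a_{j+1}.$$
We denote by $\mathcal T_n(L)$ the set of those with total limit $\sum l_j\le L$. Always $n\ge1$.

Some care is needed in counting parameters, because one real number can encode any treaty. We say that a non-empty family $\mathcal M$ of treaties has (at most) *$n$ degrees of freedom* if there is a constant $c_0$ with the following property. For every $m\ge 1$, any $m$ questions of the form
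$$\text{“is } f(v)-f(u)>t\text{ ?”}$$
receive at most $c_0m^n$ different lists of answers as $f$ runs over $\mathcal M$. Finite unions preserve this property.

**Proposition 2.** *Let $\mathcal M=\{f_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^n$. If $(\theta,x)\mapsto f_\theta(x)$ is definable in an o-minimal expansion of the real field, then $\mathcal M$ has $n$ degrees of freedom.*

**Proof.** By Theorem 1.1 of Aschenbrenner *et al.* (2016), a definable family of sets with $n$ parameters cuts out $O(m^n)$ subsets of any set of $m$ points. Apply this to the sets $\{(u,v,t):f_\theta(v)-f_\theta(u)>t\}$. □

The real field with the exponential function is o-minimal (Wilkie, 1996). Proposition 2 therefore covers every finite formula built from real constants, arithmetic operations, powers, exponentials, logarithms, maxima, minima, case distinctions and implicit equations. Quota-share and stop-loss treaties have one degree of freedom. Treaties with a deductible, coinsurance and a limit have three.

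The *regret* of $\mathcal M$ against contracts with limit $L>0$ is
$$R(\mathcal M,L)=\sup_{X,\rho}\Big\{\inf_{f\in\mathcal M}K(f(X))-\inf_{0\le Z\le\min\{X,L\}}K(Z)\Big\}.\tag{2}$$
The treaties of $\mathcal M$ need not respect the limit. We call $\mathcal M$ *complete* if $R(\mathcal M,L)=0$ for all $L$, that is, if restricting (1) to $\mathcal M$ never changes its infimum.

**Remark 1.** Let $X=Y+Z$ with $Y,Z\ge0$ comonotone, and consider
$$\rho_Y(W)=\sup_{0<s\le1}\{C_s(W)-C_s(Y)\}.$$
This is an adjusted Expected Shortfall in the sense of Burzoni *et al.* (2022). For every treaty $f$, comonotone additivity gives
$$c:=\rho_Y(X-f(X))=\sup_s\{C_s(Z)-C_s(f(X))\},\qquad\text{hence}\qquad f(X)+c\ge_{sl}Z.\tag{3}$$
Under the exponential principle, for instance, it follows that every treaty is optimal for some risk function. Exact optimality therefore cannot single out a form of treaty, and this is the reason for studying (2). □

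## 3. LAYERED TREATIES AND THEIR REGRET

For $Z\ge0$ define
$$\Pi_n(Z)=\inf\{\bar\pi(B):\ B\ge_{sl}Z,\ B\text{ takes at most }n+1\text{ values}\},$$
$$e_n(L)=\sup_{0\le Z\le L}\{\Pi_n(Z)-\pi(Z)\}.\tag{4}$$
The first problem is finite-dimensional and involves neither $X$ nor $\rho$. A constant $B$ shows that $\Pi_n(Z)\le\sup Z$, and $Z=0$ shows that $e_n(L)\ge0$. Approximating a law from above in the convex order is the dual quantization of Pagès and Wilbertz (2012). Here the error is measured by the premium.

We first give two tools for estimating $\Pi_n$.

**Lemma 3.** *(Clipping). Let $0\le Z\le L$ and $W\ge_{sl}Z$. There is a random variable $W^*$ with*
$$H_{W^*}(s)=\min\{H_W(s),\,Ls,\,E(W)\}.$$
*It has the following properties.*

*a) $W^*\ge_{sl}Z$ and $\bar\pi(W^*)\le\bar\pi(W)$. Either $W^*=L$ or $W^*\le_{cx}W$.*

*b) $0\le W^*\le L$. There are $\alpha\le\beta$ such that $q_{W^*}$ equals $L$ on $(0,\alpha)$, $q_W$ on $(\alpha,\beta)$ and $0$ on $(\beta,1)$.*

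*c) $W^*$ takes no more values than $W$.*

**Proof.** The minimum is concave and vanishes at $0$, and each of its three terms dominates $H_Z$. If $E(W)\ge L$, then $W^*=L\le\bar\pi(W)$ and everything is clear. Otherwise the minimum equals $E(W)$ at $s=1$, so $W^*\le_{cx}W$ and a) follows.

By concavity, $\{H_W\ge Ls\}$ is a closed interval containing $0$, and $\{H_W\ge E(W)\}$ is a closed interval containing $1$. If they cover $[0,1]$, the minimum is $\min\{Ls,E(W)\}$. If not, it equals $Ls$ on the first and $E(W)$ on the second. Between them it equals $H_W$, whose slope there lies in $[0,L]$. This proves b).

Finally, $W^*$ takes the value $L$ only if $\sup W\ge L$, and the value $0$ only if $\inf W\le0$. Its values in $(0,L)$ are values of $W$. This proves c). □

**Lemma 4.** *(Rounding). Let $W\ge_{sl}Z$, and let $S\subset\mathbb R$ have at most $n+1$ points. If $\int_0^s\operatorname{dist}(q_W(t),S)\,dt\le\delta s$ for all $s$, then $\Pi_n(Z)\le\bar\pi(W)+2\delta$.*

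**Proof.** Let $\tilde q(t)$ be the point of $S$ nearest to $q_W(t)$, with ties broken downwards, and put $\tilde H(s)=\int_0^s\tilde q$. The function $\tilde q$ is constant on each of at most $n+1$ intervals. Averaging $q_W$ over these intervals gives $B\le_{cx}W$ with at most $n+1$ values.

At the endpoints of the intervals, $H_B=H_W\ge\tilde H-\delta s$. Both $H_B$ and $\tilde H$ are affine in between. Hence $H_B\ge\tilde H-\delta s\ge H_W-2\delta s$ everywhere, and $B+2\delta\ge_{sl}Z$. □

The next result applies the crossing argument of Ohlin (1969) slice by slice, in the spirit of Chi and Tan (2013).

**Theorem 5.** *Let $0\le Z\le\min\{X,L\}$, and let $B\ge_{sl}Z$ take at most $n+1$ values. Then there is $f\in\mathcal T_n(L)$ such that*
$$X-f(X)+\pi(f(X))\ \le_{sl}\ X-Z+\bar\pi(B).\tag{5}$$
*Consequently, $R(\mathcal T_n(L),L)\le e_n(L)$.*

**Proof.** Let the values of $B$ be among $b_0<\dots<b_n$. By comonotone improvement (Landsberger and Meilijson, 1994; Ludkovski and Rüschendorf, 2008), there is a non-decreasing $1$-Lipschitz function $g$ with $g(X)\le_{cx}Z$ and $X-g(X)\le_{cx}X-Z$.

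Choose $t$ so that $h=\max\{g,t\}$ satisfies $E(h(X))=E(B)$. Then $E(h(X)-z)_+$ equals $E(g(X)-z)_+$ for $z\ge t$, and $E(B)-z$ for $z<t$. Hence $h(X)\le_{cx}B$. In particular, $[\inf X,\sup X]$ splits into at most $n$ consecutive intervals $[u,v]$, each of which $h$ maps into some $[b_{j-1},b_j]$.

On such an interval put $l=h(v)-h(u)$ and
$$\tilde h(x)=h(u)+\min\{(x-a)_+,l\},\qquad a\in[u,v-l].$$
The choice $a=u$ gives $\tilde h\ge h$, and $a=v-l$ gives $\tilde h\le h$. So we may choose $a$ such that $(\tilde h-h)(X)$ has zero expectation on $\{u<X<v\}$.

The function $\tilde h-h$ is non-positive on $[u,a]$, non-decreasing on $[a,a+l]$ and non-negative on $[a+l,v]$. It follows that $\int_0^s(\tilde h-h)(q_X)\ge0$ for all $s$. Therefore
$$X-\tilde h(X)\le_{sl}X-h(X)\le X-g(X)\le_{sl}X-Z.$$

The function $(\cdot-b_j)_+$ is affine on the common range of $h$ and $\tilde h$ over each $[u,v]$. Hence
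$$E(\tilde h(X)-b_j)_+=E(h(X)-b_j)_+\le E(B-b_j)_+ .$$
Between consecutive $b_j$, the function $z\mapsto E(\tilde h(X)-z)_+$ is convex and $z\mapsto E(B-z)_+$ is affine. Thus $\tilde h(X)\le_{cx}B$.

On $[\inf X,\sup X]$ the function $\tilde h-\tilde h(\inf X)$ coincides with a tower $f$, whose total limit is at most $\sup g(X)-\inf g(X)\le L$. The left side of (5) equals $X-\tilde h(X)+\bar\pi(\tilde h(X))$, so (5) holds. Applying $\rho$ and minimizing over $B$ gives the last statement. □

**Remark 2.** Suppose that $f'$ is obtained from a tower $f$ by trimming its layers by a total length $d$. Then $f-f'$ is non-decreasing with values in $[0,d]$. Proposition 1a) gives $\pi(f'(X))\le\pi(f(X))$, so $K(f'(X))\le K(f(X))+d$. □

## 4. GENERAL FAMILIES OF TREATIES: THE MINIMAX THEOREM

We first show that, on suitably chosen loss levels, a treaty from a family with $n$ degrees of freedom either grows enormously or grows at only $n$ places. The argument is a finite form of the model-theoretic principle that VC density bounds dp-rank (Dolich *et al.*, 2011; Aschenbrenner *et al.*, 2016).

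**Lemma 6.** *Let $\mathcal M$ have $n$ degrees of freedom, and fix $\delta,Q>0$ and an integer $N>n$. There is $M$ such that any $M$ distinct non-negative numbers include $x_1>\dots>x_N$ with the following property. If $f\in\mathcal M$ and $f(x_1)-f(x_N)\le Q$, then there is a set $D$ of $n$ indices such that*
$$f(x_j)-f(x_{j+1})\le\delta\qquad\text{whenever } j,\,j+1\notin D .$$

**Proof.** Call a set $u_0<v_0<\dots<u_n<v_n$ *red* if some $f\in\mathcal M$ satisfies $f(v_i)-f(u_i)>\delta$ for all $i$, and $f(v_n)-f(u_0)\le Q$.

Suppose that all $(2n+2)$-subsets of some set of $2(n+1)m$ numbers are red. Group these numbers into consecutive pairs $u<v$, and the pairs into $n+1$ consecutive blocks of $m$ pairs. Fix a number $o$ between the first two blocks. Call a pair *active* for $f$ if $f(v)-f(u)>\delta$ and both $f(u)$ and $f(v)$ are within $Q$ of $f(o)$.

Since $f$ is monotone, it has at most $2Q/\delta$ active pairs. Two questions decide whether a pair is active, so at most $c_0(2(n+1)m)^n$ sets of active pairs occur. On the other hand, choose one pair in each block. The resulting set is red and $u_0<o<v_n$, so all the chosen pairs are active for a single $f$. Hence
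$$m^{n+1}\le c_0\,(2(n+1)m)^n\,(2Q/\delta)^{n+1}.$$
This fails for large $m$.

By Ramsey's theorem, there is therefore an $M$ such that any $M$ numbers include $N$ numbers $x_1>\dots>x_N$ with no red subset. Given $f$, examine $j=1,\dots,N-1$ in turn. Put $j+1$ in $D$ whenever $j\notin D$ and $f(x_j)-f(x_{j+1})>\delta$. The pairs $\{j,j+1\}$ selected in this way are disjoint, and $n+1$ of them would form a red set. So $D$ has at most $n$ elements, and we enlarge it to exactly $n$. □

**Theorem 7.** *Let $\mathcal M$ have $n$ degrees of freedom. Let $Z=q(U)\ge0$ with $q$ bounded and non-increasing, and let $\varepsilon>0$.*

*a) There are a loss $X\ge Z$ and a law-invariant convex risk measure $\rho$ such that*
$$K(f(X))\ge\rho(X-Z)+\Pi_n(Z)-\varepsilon\qquad\text{for every }f\in\mathcal M.\tag{6}$$

*b) If $k>1$, then $\rho$ may be taken coherent and expectation bounded.*

**Proof.** The case $Z=0$ is trivial, so let $L=\sup Z>0$. Fix $\eta\in(0,1)$ with $(2n+9)\eta L\le\varepsilon$.

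*Step 1. The loss.* Choose $0=s_0<\dots<s_N=1$, with $N>n$, such that $q$ oscillates by at most $\eta L$ on each $I_j=(s_{j-1},s_j)$, and $s_j\le(1+\eta)s_{j-1}$ for $j\ge2$. Let $\lambda$ be the least length of these intervals.

Take $M$ from Lemma 6 with
$$\delta=\eta L/N,\qquad Q=(2+\lambda^{-2})L .$$
Let $\Lambda\ge0$ be arbitrary for now, and take $x_1>\dots>x_N$ as in the lemma from $\{\Lambda+L,\dots,\Lambda+ML\}$. Define
$$Y=x_j-\inf_{I_j}q\quad\text{on }\{U\in I_j\},\qquad X=Y+Z .$$
Since $x_j-x_{j+1}\ge L$, the variable $Y$ is non-increasing in $U$. Moreover $\Lambda\le Y\le\Lambda+ML$, and $x_j\le X\le x_j+\eta L$ on $\{U\in I_j\}$.

*Step 2. The main estimate.* Let $W$ be a non-increasing function of $U$. Suppose that, for some $f\in\mathcal M$, some constant $a$ and every $j$,
$$|W-f(x_j)-a|\le\eta L\ \text{ on }\{U\in I_j\},\qquad H_W(s_j)\ge H_Z(s_j).\tag{7}$$
We claim that
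$$\Pi_n(Z)\le\bar\pi(W)+(2n+7)\eta L.\tag{8}$$

On $I_j$ the function $H_W$ lies above the chord of $H_Z$, and that chord lies above $H_Z(s)-\eta Ls$. Thus $V=W+\eta L\ge_{sl}Z$. Let $V^*$ be given by Lemma 3. If $E(V)\ge L$, then $\bar\pi(V)\ge L\ge\Pi_n(Z)$ and (8) holds. So assume that $E(V)<L$, whence $V^*\le_{cx}V$.

*Case 1: $f(x_1)-f(x_N)>Q$.* We have
$$H_V(s)-sE(V)=\int_0^s\!\!\int_s^1\big(q_V(t)-q_V(t')\big)\,dt'\,dt .$$
The integrand is non-negative, and it is at least $L/\lambda^2$ when $t<\lambda s$ and $t'>1-\lambda(1-s)$. Hence
$$H_V(s)-sE(V)\ge Ls(1-s)\ge\min\{Ls,E(V)\}-sE(V).$$
So $V^*$ takes only the values $0$ and $L$, and $\Pi_n(Z)\le\bar\pi(V^*)\le\bar\pi(V)$.

*Case 2: $f(x_1)-f(x_N)\le Q$.* Delete the $n$ intervals $I_j$ with $j\in D$. What remains consists of $n+1$ runs $G_0,\dots,G_n$ of consecutive intervals, listed from left to right and possibly empty. On each run, $q_V$ oscillates by at most $N\delta+2\eta L=3\eta L$.

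Let $S$ consist of $L$, of $\inf V^*$, and of one value of $q_V$ on each non-empty run among $G_1,\dots,G_{n-1}$. Then $S$ has at most $n+1$ points. We check that
$$\operatorname{dist}(q_{V^*},S)\le3\eta L\quad\text{on every run.}$$
Outside the interval $(\alpha,\beta)$ of Lemma 3 the distance is zero. Inside it $q_{V^*}=q_V$, which settles the middle runs. On $G_0\cap(\alpha,\beta)$ we have
$$L\ge q_V\ge\sup V-3\eta L\ge L-3\eta L .$$
On $G_n\cap(\alpha,\beta)$ we have
$$\inf V^*\le q_V\le\inf V+3\eta L\le\inf V^*+3\eta L .$$

Each deleted interval contributes at most $\eta Ls$ to $\int_0^s\operatorname{dist}(q_{V^*},S)$. For $j\ge2$ this holds because the distance is at most $L$ and $I_j\cap(0,s)$ has length at most $\eta s$. For $j=1$ it holds because
$$\int_0^t(L-q_{V^*})\le\int_0^t(L-q)\le\eta Lt\qquad(t\le s_1).$$
Lemma 4 now gives $\Pi_n(Z)\le\bar\pi(V^*)+2(n+3)\eta L$, and (8) follows.

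*Step 3. Proof of a).* Take $\Lambda=0$ and
$$\rho(\cdot)=\max_{1\le j\le N}\{C_{s_j}(\cdot)-C_{s_j}(Y)\}.$$
Then $\rho(X-Z)=0$. For $f\in\mathcal M$, comonotone additivity gives
$$c:=\rho(X-f(X))=\max_j\{C_{s_j}(Z)-C_{s_j}(f(X))\}.$$
So $W=f(X)+c$ satisfies (7). Since $\bar\pi(W)\le K(f(X))$, (8) yields (6).

*Step 4. Proof of b).* We add an event of small probability that makes the risk function homogeneous. Choose $\tau\in(0,\lambda)$ so small that
$$\kappa:=k(1-\tau)-1>0,\qquad\tau(1+1/\kappa)\le\eta .$$
Take $\Lambda=ML/(\tau\eta)$. This is legitimate because $M$ does not depend on $\Lambda$. Put $A=\{U<1-\tau\}$ and $Y'=Y1_A$, and use the loss $X'=Y'+Z$.

Let $t_j=s_j$ for $j<N$, and $t_N=1-\tau$. Define
$$w_j=\frac{C_{t_j}(Y')-\inf Y}{C_{t_j}(Y')-E(Y')},\qquad \rho=\max_{1\le j\le N}\{(1-w_j)C_{t_j}+w_jE\}.$$
The numerator lies in $[0,ML]$, and the denominator is at least $\tau C_{1-\tau}(Y')\ge\tau\Lambda$. Hence $0\le w_j\le\eta$, and $\rho$ is coherent and expectation bounded.

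All terms of the maximum are equal at $Y'$. Let $f\in\mathcal M$. Comonotone additivity, together with $E(f(X'))\le C_{t_j}(f(X'))$ and $E(Z)\ge C_{t_j}(Z)-L$, gives
$$\rho(X'-f(X'))-\rho(Y')\ge\max_j\{C_{t_j}(Z)-C_{t_j}(f(X'))\}-\eta L.\tag{9}$$

Let $h\ge0$ be the size of the jump of $f(X')$ at $U=1-\tau$, and put $F=f(X')-h1_A$. Then $F$ is non-negative and non-increasing in $U$. For every $j$, including $j=N$, we have $|F-f(x_j)+h|\le\eta L$ on $\{U\in I_j\}$. Proposition 1a) gives
$$\pi(f(X'))\ge\pi(F)+k(1-\tau)h\ge\pi(F)+h,$$
while $C_{t_j}(f(X'))=C_{t_j}(F)+h$. With $c=\max_j\{C_{t_j}(Z)-C_{t_j}(F)\}$, inequality (9) therefore implies
$$K(f(X'))-\rho(Y')\ge\pi(F)+c-\eta L.\tag{10}$$

If $\pi(F)+c>L$, then (6) holds because $\Pi_n(Z)\le L$. Otherwise, from $c\ge-C_{1-\tau}(F)\ge-E(F)/(1-\tau)$ we get
$$L\ge\pi(F)+c\ge kE(F)+c\ge-\kappa c .$$
Since $H_{F+c}(1-\tau)\ge H_Z(1-\tau)$ and $F\ge0$, it follows that
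$$E(Z)-E(F)-c\le\tau(L-c)\le\tau L(1+1/\kappa)\le\eta L .$$
Thus $W=F+c+\eta L$ satisfies (7), including the condition at $s_N=1$. Now (8) and (10) give (6). □

**Theorem 8.** *(Minimax Theorem). Under Assumption 1, for every $n\ge1$ and $L>0$,*
$$\inf\{R(\mathcal M,L):\ \mathcal M\text{ has }n\text{ degrees of freedom}\}=R(\mathcal T_n(L),L)=e_n(L).$$
*The infimum is approached by towers of $n$ layers whose attachment points are free and whose limits come from a finite list. The identity remains true if (2) is restricted to law-invariant convex risk measures. If $k>1$, it remains true for law-invariant coherent and expectation bounded risk measures.*

**Proof.** Every law on $[0,L]$ is that of some $q(U)$. So Theorem 7 gives $R(\mathcal M,L)\ge e_n(L)$ for every $\mathcal M$ with $n$ degrees of freedom, in each of the stated classes of risk functions.

Let $\mathcal T^\delta$ consist of the towers in $\mathcal T_n(L)$ whose limits are multiples of $\delta$. It is a finite union of semialgebraic families with $n$ parameters, so it has $n$ degrees of freedom. By Remark 2 and Theorem 5,
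$$e_n(L)\le R(\mathcal T^\delta,L)\le R(\mathcal T_n(L),L)+n\delta\le e_n(L)+n\delta .$$
Let $\delta\to0$. □

**Remark 3.** If some family with $n$ degrees of freedom is complete, then $e_n\equiv0$, so the towers of $n$ layers are complete. Also, Theorems 5 and 7 match for each law of $Z$ separately. The comparison with towers is therefore unchanged if regret is measured on another scale that depends on this law, such as a percentage of the premium. □

## 5. LOSSES OF MODERATE SIZE

The loss in Theorem 7 may be far larger than the limit $L$. We now show that the advantage of layers persists, up to logarithmic factors, when losses are at most $9L$. The competitor is an arbitrary list of $N$ treaties, so $\log_2N$ is the number of bits needed to name one of them.

**Theorem 9.** *Let $\mathcal M$ consist of $N$ treaties, and put $m=\lfloor8\ln(8N)\rfloor+1$. Suppose that*
$$\min_{f\in\mathcal M}K(f(X))\le K(Z)+\varepsilon$$
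*for every risk function, every loss $X\le9L$ and every contract $Z\le L$. Then*
$$e_{r(m+1)}(L)\le r\varepsilon+2^{-r}L,\qquad r=1,2,\dots$$

**Proof.** A *gap* of a finitely valued random variable is an open interval between two consecutive values. Say that the variable has *type* $(n,\delta)$ if it lies in $[0,L]$ and one can mark at most $n$ gaps so that the others have total length at most $\delta$. Here $n=0$ is allowed. We prove the following claim.

*If $B$ has type $(n,\delta)$, with $\delta>0$, then some $B'\ge_{sl}B$ has type $(n+m+1,\delta/2)$ and satisfies $\bar\pi(B')\le\bar\pi(B)+\varepsilon$.*

Add up the lengths of the unmarked gaps of $B$ from left to right. Whenever a gap takes the running total above $\delta/m$, mark it and restart the total. This creates at most $m-1$ new marks, which split the values of $B$ into at most $m$ consecutive blocks. The union $A_j$ of the unmarked gaps inside block $j$ has length at most $\delta/m$.

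We shift the blocks at random. Let $\ell=8L/m$, and draw independent numbers $t_j$, uniform on $[(j-1)\ell,j\ell]$. Consider the $8N$ functions
$$\psi=\min\{\max\{f,iL\},(i+2)L\},\qquad f\in\mathcal M,\quad i=0,\dots,7 .$$
For each of them, the numbers $T_j=\int_{A_j}\psi'(b+t_j)\,db$ are independent and lie in $[0,\delta/m]$. If $A_j$ is non-empty, the mean of $T_j$ is
$$\frac1\ell\int_{A_j}\big[\psi(b+j\ell)-\psi(b+(j-1)\ell)\big]db\le\frac{\delta}{8L}\big[\psi(\sup A_j+j\ell)-\psi(\inf A_j+(j-1)\ell)\big].$$
The increments on the right are taken over non-overlapping intervals, and $\psi$ increases by at most $2L$ in total. So $\sum_jT_j$ has mean at most $\delta/4$. By Hoeffding's inequality it exceeds $\delta/2$ with probability at most $e^{-m/8}<1/(8N)$. We can therefore fix the $t_j$ so that
$$\textstyle\sum_jT_j\le\delta/2\quad\text{for all }8N\text{ functions }\psi.\tag{11}$$

Let $Y=t_j$ when $B$ is in block $j$, and put $X=Y+B\le9L$. Then $Y$ and $B$ are comonotone. Under the risk function $\rho_Y$ of Remark 1, the contract $B-\inf B$ has cost $\bar\pi(B)$. By the hypothesis and (3), there are $f\in\mathcal M$ and a constant $c$ such that
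$$W=f(X)+c\ge_{sl}B,\qquad\bar\pi(W)\le\bar\pi(B)+\varepsilon .$$

Let $B'=W^*$. By Lemma 3b), all but at most two gaps of $B'$ are gaps of $W$ contained in $[0,L]$. Each of these is the image of a gap of $B$. Mark the two exceptional gaps and the images of marked gaps, at most $n+m+1$ in all.

The values of $f(X)$ for which $W\in[0,L]$ lie in a subinterval of $[0,9L]$ of length at most $L$, hence in some $[iL,(i+2)L]$. For the corresponding $\psi$, the unmarked gaps of $B'$ have total length at most $\sum_jT_j$. By (11), the claim is proved.

Now let $0\le Z\le L$ and $\eta>0$. Lemma 4 with a fine grid, followed by Lemma 3, gives a finitely valued $B_0\ge_{sl}Z$ in $[0,L]$ with $\bar\pi(B_0)\le\pi(Z)+\eta$. It has type $(0,L)$. Applying the claim $r$ times gives $B_r\ge_{sl}Z$, of type $(r(m+1),2^{-r}L)$, with $\bar\pi(B_r)\le\pi(Z)+\eta+r\varepsilon$.

The values of $B_r$ form at most $r(m+1)+1$ clusters of diameter at most $2^{-r}L$. Apply Lemma 4 to the midpoints of the clusters and let $\eta\to0$. □

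**Remark 4.** For $0<\varepsilon<L$ take $r=\lceil\log_2(L/\varepsilon)\rceil$. Then $O(r\log(2N))$ layers have regret at most $(r+1)\varepsilon$, and this holds for all bounded losses.

Conversely, there are at most $(1+9L/\delta)^{2n}$ towers of $n$ layers with endpoints in $\delta\mathbb Z\cap[0,9L]$. By Remark 2 their regret on losses $X\le9L$ is at most $e_n(L)+2n\delta$. □

## 6. PARTICULAR PREMIUM PRINCIPLES

Theorem 8 reduces the comparison of families to the study of $e_n$. We first determine when it vanishes.

Let $\pi_0$ be a law-invariant convex risk measure on $L^\infty$ with $\pi_0(0)=0$. Assume that it has the *Lebesgue property*, that is, continuity along bounded, almost surely convergent sequences. This holds whenever $\pi_0$ extends to a finite convex risk measure on some $L^p$ with $p<\infty$. Then $\pi_0$ preserves $\le_{sl}$, and its sub-gradients are probability densities $\xi\in L^1$ (Föllmer and Schied, 2016, Chapter 4). These densities are the marginal prices of cover in the different states.

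**Theorem 10.** *For such $\pi_0$ and $n\ge1$, the following assertions are equivalent.*

*a) For $\pi=\pi_0$ and every $L$, there are families with $n$ degrees of freedom and arbitrarily small regret.*

*b) For every $k>1$, the same holds for $\pi=k\pi_0$ when (2) is restricted to coherent risk functions.*

*c) For every $k\ge1$, $\pi=k\pi_0$, and all $0\le Z\le\min\{X,L\}$, some $f\in\mathcal T_n(L)$ satisfies*
$$X-f(X)+\pi(f(X))\le_{sl}X-Z+\pi(Z).$$

*d) Every sub-gradient of $\pi_0$ at a random variable with continuous distribution takes at most $n$ non-zero values.*

*In particular, $\pi_0$ admits a complete family with finitely many degrees of freedom if and only if d) holds for some $n$.*

**Proof.** Theorem 8 shows that c) implies a) and b).

*Either a) or b) implies d).* Under a), Theorem 8 gives, for every $Z\ge0$,
$$\inf\{\pi_0(B):\ B\ge_{sl}Z,\ B\text{ takes at most }n+1\text{ values}\}\le\pi_0(Z).\tag{12}$$
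For $\pi=k\pi_0$ we have $\bar\pi\ge\pi_0$. So b) gives (12) with $k\pi_0(Z)$ on the right, and we let $k\downarrow1$.

By Lemma 3 we may restrict (12) to $0\le B\le\sup Z$. Helly's theorem and the Lebesgue property then show that some $B$ attains the infimum.

Let $Z$ have a continuous distribution, and let $\xi$ be a sub-gradient at $Z$. After a translation we may assume that $Z\ge0$. Every $B'$ with the law of $B$ satisfies $E(\xi B')\le E(\xi Z)$. By the Hardy–Littlewood rearrangement theorem, $\int q_\xi q_B\le\int q_\xi q_Z$. Write $q_\xi(s)=\mu((s,1])$ for a measure $\mu$ on $(0,1]$. The last inequality becomes
$$\int(H_B-H_Z)\,d\mu\le0 ,$$
so $\mu$ is concentrated on $\{H_B=H_Z\}$.

Now $H_Z$ is strictly concave. Each of the at most $n+1$ affine pieces of $H_B$ touches it at most once, and the first piece does so at $0$. Hence $\mu$ is carried by at most $n$ points, which is d).

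*d) implies c).* Fix $Z\ge 0$ and put $b=\sup Z$. Among all $B\ge_{sl}Z$ with $0\le B\le b$ and $\pi_0(B)\le\pi_0(Z)$, choose one that maximizes $E(B^2)$. It exists by Helly's theorem. For $\pi=k\pi_0$ we have $\bar\pi(B)\le\pi(B)\le\pi(Z)$. By Theorem 5 it suffices to show that $B$ takes at most $n+1$ values.

Suppose not. Then there are $0<c_0<\dots<c_n\le b$ such that the intervals
$$J_0=\{q_B<c_0\},\qquad J_j=\{c_{j-1}<q_B<c_j\},\quad j=1,\dots,n,$$
all have positive length. Put $v_0=(c_0-q_B)1_{J_0}$. For $j\ge1$, let $v_j$ vanish outside $J_j$, have zero integral, and make $q_B+v_j$ equal to $c_j$ on an initial part of $J_j$ and to $c_{j-1}$ on the rest.

For $t\in[0,1]^{n+1}$, the variable $B_t=(q_B+\sum_jt_jv_j)(U)$ is non-increasing in $U$ and lies in $[0,b]$. It increases in the order $\le_{sl}$ with each $t_j$. At each unit vector its second moment exceeds $E(B^2)$, so its $\pi_0$-value exceeds $\pi_0(Z)\ge\pi_0(B)$. Hence there is $\gamma>0$ such that $\pi_0(B_t)\ge\pi_0(B)+\gamma$ whenever some $t_j=1$.

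Take $0<\eta<\gamma/(n+2)$, and minimize the continuous convex function
$$t\mapsto\pi_0\big(B_t+\eta(1-U)\big)-\eta\textstyle\sum_jt_j$$
over the cube. Comparison with $t=0$ shows that a minimizer has $t_j<1$ for all $j$. The optimality condition then provides a sub-gradient $\xi$ at $Z'=B_t+\eta(1-U)$ such that
$$E(\xi\,v_j(U))\ge\eta,\qquad j=0,\dots,n .$$

The variable $Z'$ is strictly decreasing in $U$, so its distribution is continuous. By law invariance, $E(\xi Z')$ attains the Hardy–Littlewood bound, which forces $\xi=q_\xi(U)$. Thus $q_\xi$ is non-constant on each of $J_1,\dots,J_n$, and it does not vanish identically on $J_0$, which lies to their right. So $\xi$ takes at least $n+1$ positive values, contradicting d).

The last assertion follows because the towers of $n$ layers have $2n$ degrees of freedom. □

**Remark 5.** The least number of layers that always suffices can now be read off the premium.

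| $\pi_0(Z)$ | Sub-gradient at a continuous $Z=q(U)$ | Layers |
|---|---|---|
| $E(Z)$ | $1$ | $1$ |
| $C_s(Z)$ | $s^{-1}1_{\{U<s\}}$ | $1$ |
| $(1-\theta)E(Z)+\theta C_s(Z)$, $0<\theta,s<1$ | $1-\theta+\theta s^{-1}1_{\{U<s\}}$ | $2$ |
| $E(Z)+\theta E(Z-EZ)_+$, $0<\theta\le1$ | $1+\theta\,(1_{\{Z>EZ\}}-P(Z>EZ))$ | $2$ |
| Wang, with continuous concave distortion $g$ | $g'(U)$ | number of distinct positive slopes of $g$ |
| $\theta^{-1}\ln E(e^{\theta Z})$, $\theta>0$ | $e^{\theta Z}/E(e^{\theta Z})$ | $\infty$ |

The sufficiency of one or two layers in the first rows agrees with the known results. The new information is the converse. For example, under the exponential principle, or Wang's principle with strictly concave $g$, no family with finitely many degrees of freedom is complete. A step form of the dual variable, which Balbás *et al.* (2008) found behind stop-loss contracts, is thus also necessary on the pricing side. □

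When $e_n$ does not vanish, it still decays quickly.

**Theorem 11.** *a) Suppose that $\pi$ extends to a $\kappa$-Lipschitz functional on $L^p$, $1\le p<\infty$, that preserves $\le_{cx}$. Then*
$$e_n(L)\le\frac{8p\kappa L}{n^2}.$$

*b) Let $\pi(Z)=E(Z)+\beta\operatorname{Var}(Z)$ with $0<\beta L\le2/3$. Then, for $n\ge2$,*
$$\frac{\beta L^2}{6(n+1)^2}\le e_n(L)\le\frac{\beta L^2}{6(n-1)^2}.$$

**Proof.** a) Put $\gamma=1/(2p)$, $\varphi(s)=(s(1-s))^{1-\gamma}$ and $\Phi(s)=\int_0^s1/\varphi$. Since $1/\varphi(s)\le s^{\gamma-1}+(1-s)^{\gamma-1}$, we have $\Phi(1)\le4p$. Also,
$$\|\varphi'\|_p^p\le\int_0^1|1-2s|\,(s(1-s))^{-1/2}\,ds=2 .$$

Let $0\le Z\le L$ and $S(z)=P(Z>z)$, so that $H_Z(s)=\int_0^L\min\{s,S(z)\}\,dz$. The increasing function $z/L-\Phi(S(z))/(4p)$ varies by at most $2$ on $[0,L)$. Split $[0,L)$ into at most $n$ intervals on each of which it varies by at most $2/n$. Consider one of them, with length $l$, on which $S$ has infimum $a$ and supremum $b$. The arithmetic–geometric mean inequality gives
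$$l\,(\Phi(b)-\Phi(a))\le4pL/n^2 .$$

Replace $S$ by its average on each interval. This is the survival function of some $B$ with at most $n+1$ values, and $B\ge_{cx}Z$ by Jensen's inequality. For fixed $s$, only an interval with $a<s<b$ contributes to $H_B(s)-H_Z(s)$, and there is at most one such interval. Comparing $\min\{s,\cdot\}$ with its chord on $[a,b]$, and using that $\varphi$ is unimodal, we get
$$H_B(s)-H_Z(s)\le l\min\{s-a,b-s\}\le l\,\varphi(s)\,(\Phi(b)-\Phi(a))\le\frac{4pL}{n^2}\varphi(s).$$
As $\varphi$ is concave and vanishes at $0$ and $1$, this says that $B\le_{cx}q_Z(U)+4pLn^{-2}\varphi'(U)$. Hence $\bar\pi(B)\le\pi(B)\le\pi(Z)+8p\kappa L/n^2$.

b) Here $\bar\pi=\pi$. Let $\ell=L/(n-1)$ and $t\in(0,\ell)$. Take the grid formed by $0$, $L$ and the $n-1$ points of $t+\ell\mathbb Z$ between them. Round $Z$ at random to its two neighbours $b\le Z\le b'$ in the grid, preserving the conditional mean. The result dominates $Z$ in the convex order, and the variance increases by $E((Z-b)(b'-Z))$. The average of this increase over $t$ is at most $\ell^2/6$, which proves the upper bound.

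For the lower bound let $Z$ be uniform on $[0,L]$, and let $B\ge_{sl}Z$ take at most $n+1$ values. By Lemma 3 we may assume that $0\le B\le L$, so its largest value is $L$. With $\Delta=E(B)-L/2\in[0,L/2]$,
$$\pi(B)-\pi(Z)=\Delta\big(1-\beta(L+\Delta)\big)+2\beta\int_0^L\big[E(B-z)_+-E(Z-z)_+\big]dz .$$
The first term is non-negative. The values of $B$ split $[0,L]$ into at most $n+1$ intervals, of lengths $l_j$. On each of them $E(B-z)_+$ is affine, so it lies above the chord of $E(Z-z)_+=(L-z)^2/(2L)$. The second term is therefore at least
$$\frac{\beta}{6L}\sum_jl_j^3\ge\frac{\beta L^2}{6(n+1)^2}.\qquad\square$$

## 7. CONCLUSIONS

Outside the expected value principle one cannot expect a classical contract to be exactly optimal for every risk function. Layers nevertheless keep a universal optimality property. For every premium principle satisfying Assumption 1, towers of $n$ layers achieve the least worst-case regret among families with $n$ degrees of freedom, and this regret is the number $e_n(L)$ of (4). For the variance principle with a small loading it is asymptotic to $\beta L^2/(6n^2)$. For the convex premiums of Section 6 it vanishes exactly when marginal prices take at most $n$ non-zero values.

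These statements concern a worst case over losses and risk functions, for a formula fixed in advance. They do not exclude other closed forms for a single risk function, or formulas that involve the loss distribution itself. Two questions remain open: whether the logarithmic factors in Theorem 9 can be removed, and whether coherent risk measures suffice in Theorem 8 when $k=1$.
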